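# Limits of Statistical Bootstrapping for Off-Policy Evaluation with Interpolating Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to attach uncertainty to an off-policy value estimate is to refit a model or a $Q$-function on bootstrap resamples. Kostrikov and Nachum justified this when every relevant state-action pair has probability bounded away from zero. They then applied it to continuous control, where no pair is seen twice. We show that the guarantee cannot be extended to continuous spaces for any method that ignores duplicated transitions, as minimum-norm interpolation does. For such a method and a fixed initial state, Efron's bootstrap is consistent if and only if the estimate equals the true value *exactly*, with probability tending to one. No smoothness, moment, rate or limit law is assumed. If the estimates are jointly asymptotically normal at a root-$n$ or slower rate, a nominal 95% interval has limiting coverage of at most about 88.7%, and this bound is nearly attained. Finally, for an overparameterized version of fitted $Q$-evaluation, we determine exactly how much weight decay or reward noise restores coverage.

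## 1 Introduction

Off-policy evaluation (OPE) asks for the value of a policy given only data collected by other policies. When the answer informs a decision about deployment, it needs a reliable confidence interval.

Kostrikov and Nachum [13] obtain such intervals by applying Efron's bootstrap to the *direct method* (DM), which evaluates the policy in a model fitted to the data. Their guarantee for the true value requires each pair visited by the policy to have data probability above some $\epsilon>0$. They show that bounded density ratios alone do not give Hadamard differentiability. This defeats their proof technique, but it does not show that the bootstrap fails. They attribute the under-coverage seen in practice to small samples and poor data coverage, and they propose reward noise and regularization as remedies.

In continuous spaces the DM must generalize from observed pairs to unobserved ones. One may hope that a good enough rule for doing so would restore the guarantee. However, a model that fits every observed transition exactly gains nothing from seeing one twice. To such a model, a bootstrap resample is a subsample containing about a fraction
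$$p:=1-1/e\approx0.632$$
of the data. This observation is familiar [16], but it does not settle the question. A subsample estimate still fluctuates, and a suitable nonlinear rule might make it fluctuate in the right way.

In this paper we prove that no rule does so, apart from the trivial case of an estimate with no error. This holds even with on-policy data, and the reason is the inequality $p^2<1/2<p$. We then bound the coverage of the resulting intervals. Lastly we revisit the two remedies of [13] and find a sharp threshold for each.

## 2 Background

We consider a Markov decision process (MDP) with standard Borel state and action spaces, initial distribution $\mu_0$ and discount $0\le\gamma<1$. A target policy $\pi$ has value functions $V^\pi,Q^\pi$ and normalized value $\rho=(1-\gamma)\mathbb E_{\mu_0}[V^\pi]$. As in [13], the dataset $\mathcal D_n$ consists of $n$ independent tuples $(s_0,s,a,r,s')$. Here $s_0\sim\mu_0$ is independent of the *transition* $(s,a,r,s')$. The pair $(s,a)$ has law $d^{\mathcal D}$, and $r$ and $s'$ are drawn independently from the MDP given $(s,a)$.

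**Assumption 1 (Bounded rewards).** $|r|\le R_{\max}$.

**Assumption 2 (Continuous data).** The distribution $d^{\mathcal D}$ has no atoms.

Assumption 2 holds, for instance, whenever the logging policy adds Gaussian noise to its actions.

A direct method fits a value function $\hat V$ to the transitions and returns
$$\hat\rho_n=\frac{1-\gamma}{n}\sum_{j=1}^n\hat V(s_0^{(j)}).$$
The *table* of a dataset is its set of distinct state-action pairs, each labelled with its mean reward and its empirical next-state distribution. The table does not record counts.

**Definition 1.** A direct method is *count-blind* if $\hat V$ is a measurable function of the table and of a random seed drawn afresh at each call. Hyperparameters may depend on the table, including its size.

The unregularized DM of [13] is count-blind, since it uses the table on observed pairs and a prior elsewhere. It remains so if the prior is replaced by anything learned from the table. Other examples are one-nearest-neighbor models, Gaussian process interpolation, and fitted $Q$-evaluation (FQE) in which each step returns an exact fit of smallest norm in a linear, kernel or neural class.

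Let $B_m:=(1-\gamma)\mathbb E_{\mu_0}[\hat V]-\rho$ be the *model error* when $\hat V$ is fitted to $m$ independent transitions. If the initial state is fixed, then $\hat\rho_n-\rho=B_n$.

**Algorithm 1 (The bootstrap interval of [13], with exact quantiles).**

1. Draw $n$ tuples with replacement from $\mathcal D_n$, and let $\hat\rho_n^*$ be the resulting estimate.
2. Let $q_t$ be the $t$-quantile of $\hat\rho_n^*-\hat\rho_n$ under $\Pr^*$, the law given $\mathcal D_n$ and the original seed.
3. Return $C_\alpha=[\hat\rho_n-q_{1-\alpha/2},\ \hat\rho_n-q_{\alpha/2}]$.

The bootstrap is *consistent* if
$$\Delta_n:=\mathbb E\sup_t\big|{\Pr}^*[\hat\rho_n^*-\hat\rho_n\le t]-\Pr[\hat\rho_n-\rho\le t]\big|\longrightarrow0 .$$
We write $\Phi$ for the standard normal distribution function and $z_\alpha:=\Phi^{-1}(1-\alpha/2)$.

## 3 Investigating the Limits of Efron's Bootstrap

Our main result characterizes consistency completely.

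**Theorem 1 (Consistency requires exactness).** Suppose Assumption 2 holds and the initial state is fixed. For every count-blind method, the bootstrap is consistent if and only if $\Pr[\hat\rho_n=\rho]\to1$.

*Proof.* (Sketch; the full proof is in Appendix A.2.) Consistency says that resampling adds an independent copy of the error. Hence keeping a fraction $p$ of the data doubles the variance, and conditioning on the larger sample halves it again. On the other hand, the Hoeffding decomposition shows that this conditioning multiplies each component of the variance by an integer power of $p$. A mixture of components can imitate the factor $1/2$ once. It cannot do so twice in a row, because $1/2$ lies strictly between $p^2$ and $p$.

To avoid assumptions on the estimator, we run this argument on characteristic functions, at a scale where the error is small but not negligible. Gaussian hypercontractivity controls the effect of the random number of distinct transitions. ∎

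The proof uses nothing about MDPs. It applies to every statistic of the set of distinct observations from an atomless law, centered at any fixed target. It also covers deterministic environments.

Random initial states do not remove the obstacle. They can hide the model error only when it is negligible.

**Theorem 2 (Random initial states).** Suppose Assumption 2 holds and the method is count-blind. Suppose also that $\hat V$ is uniformly bounded and that $\mathrm{Var}_{\mu_0}(\hat V)$ converges in probability to a constant. If the bootstrap is consistent, then $\sqrt n\,B_n\to0$ in probability.

**Corollary 1.** Fix any dynamics, $\mu_0$, $\pi$, atomless $d^{\mathcal D}$, and function $\bar r(s,a)\in[1/4,1/2]$. For $\vartheta\in[0,1/4]$, let rewards be Bernoulli with mean $\bar r(s,a)+\vartheta$. For any method covered by Theorem 1 or Theorem 2, the bootstrap is consistent for at most countably many $\vartheta$.

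*Proof.* See Appendix A.3 for both statements. ∎

An inconsistent bootstrap could still give conservative intervals. The next result shows that, for well-behaved estimators, Algorithm 1 errs on the unsafe side.

**Theorem 3 (A ceiling on coverage).** In the setting of Theorem 1, fix $\beta\in(0,1/2]$. Let $X_n=n^\beta(\hat\rho_n-\rho)$, and let $Y_{n,1},Y_{n,2},\dots$ be the values of $n^\beta(\hat\rho^*_n-\rho)$ on independent resamples.

**(a)** Suppose that $(X_n,Y_{n,1},\dots,Y_{n,J})$ has a Gaussian limit for each $J$, with a nondegenerate first coordinate. Then
$$\lim_n\Pr[\rho\in C_\alpha]\le 2\Phi\Big(\frac{z_\alpha}{\sqrt{3-4/e}}\Big)-1 .$$
The constant $3-4/e=1.52848\ldots$ cannot be replaced by $1.5286$.

**(b)** Suppose that, up to $o_p(m^{-1/2})$, $B_m$ is the sample mean of a fixed centered function of the transitions with finite positive variance. Then the coverage tends to $2\Phi(z_\alpha/\sqrt{e-1})-1$.

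**(c)** Suppose only that $\Gamma(t):=\limsup_n\Pr[|X_n|>t]$ is positive for some $t>0$, and that $\Gamma(t)\le c_1e^{-c_2t^2}$ for some $c_1,c_2>0$. Then there are arbitrarily small $\alpha$ with $\limsup_n\Pr[\rho\notin C_\alpha]>\alpha^{2/3}$.

*Proof.* See Appendix A.4, and Section 5 for the sharpness claim. ∎

The following subsections examine how far the two remedies of [13] repair this.

### 3.1 Regularization Makes Duplicates Count

We study a function class that can both generalize and memorize:
$$Q(s,a)=\varphi(s,a)^\top\theta+\chi(s,a).$$
Here $\varphi$ is a fixed, bounded, finite-dimensional feature map and $\chi$ is any finitely supported function. Given Bellman targets $y_j$, one step of FQE with weight decay $\kappa$ minimizes
$$\frac1n\sum_j\big(y_j-Q(s^{(j)},a^{(j)})\big)^2+\kappa\Big(\|\theta\|^2+\sum_{s,a}\chi(s,a)^2\Big).$$
We use the fixed point of this step, and set $Q=0$ if there is no unique one. The case $\kappa=0$ means minimum-norm interpolation, which is count-blind.

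At a pair with empirical mass $d$ and mean target $\bar y$, the fitted value is $(d\bar y+\kappa\varphi^\top\theta)/(d+\kappa)$. This is the regularizer of [13] with a learned prior.

Let $\bar\varphi(s)=\mathbb E_{a\sim\pi(s)}\varphi(s,a)$. We assume that each $\pi(s)$ is atomless, that $Q^\pi=\varphi^\top\theta_*$ for some $\theta_*$, and that $A=\mathbb E[\varphi(s,a)(\varphi(s,a)-\gamma\bar\varphi(s'))^\top]$ is invertible. Define
$$w=(1-\gamma)\,\mathbb E_{\mu_0}[\bar\varphi]^\top A^{-1}\varphi(s,a),\qquad \delta=r+\gamma V^\pi(s')-Q^\pi(s,a),$$
$$\sigma_0^2=(1-\gamma)^2\,\mathrm{Var}_{\mu_0}(V^\pi),\qquad\sigma_1^2=\mathbb E[w^2\delta^2].$$

We also allow the noisy rewards of [13]. Each resampled tuple then receives an independent reward perturbation, uniform on $\{0,\pm R_{\rm noise}\}$. The point estimate is unchanged, because augmenting the dataset preserves the mass and mean reward of every pair.

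Let $K\sim\mathrm{Poisson}(1)$. Put $g_c(k)=(1+c)k/(k+c)$, with $g_c(0)=0$ and $g_\infty(k)=k$, and set
$$\lambda(c)=\frac{\mathrm{Var}\,g_c(K)}{(\mathbb E g_c(K))^2},\qquad \nu(c)=\frac{\mathbb E[g_c(K)^2/K;\,K\ge1]}{(\mathbb Eg_c(K))^2}.$$

**Theorem 4 (Exact coverage with regularization and noise).** Suppose Assumptions 1 and 2 and the conditions above hold, and $\sigma_1>0$. Let $\sqrt n\,\kappa\to0$ and $n\kappa\to c\in[0,\infty]$. Then
$$\Pr[\rho\in C_\alpha]\to2\Phi\left(z_\alpha\sqrt{\frac{\sigma_0^2+\lambda(c)\sigma_1^2+\frac23\nu(c)R_{\rm noise}^2\,\mathbb E[w^2]}{\sigma_0^2+\sigma_1^2}}\right)-1 .$$
Moreover, $\lambda(0)=1/(e-1)$, $\lambda(c)<1$ for every finite $c$, and $\lambda(\infty)=1$.

*Proof.* See Appendix A.5. ∎

Without noise, the interval is therefore asymptotically correct if and only if $n\kappa\to\infty$. The point estimate has the same limit law for every $c$, so its accuracy gives no warning of the failure.

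### 3.2 How Much Reward Noise Is Needed

Theorem 4 also determines the smallest safe noise level in the interpolating regime.

**Corollary 2.** Fix $\gamma$, $R_{\max}$ and $c=0$. The limiting coverage is at least $1-\alpha$ on every instance of Theorem 4 if and only if
$$R_{\rm noise}\ge c_*R_{\max}\sqrt{1+\frac{\gamma^2}{(1-\gamma)^2}},\qquad c_*=\sqrt{\frac{3(1-\lambda(0))}{2\nu(0)}}\approx0.719 .$$

*Proof.* See Appendix A.5. ∎

The conservative level $\sqrt{3/2}\,R_{\max}/(1-\gamma)$ suggested in [13] is thus sufficient in this setting. As $\gamma\to1$ it can be reduced by a factor of about $1.70$, and no further. The level used in their experiments, a quarter of the standard deviation of the rewards, is insufficient even with one state (Section 5).

## 4 Related Work

Hanna et al. [9] proposed bootstrapping model-based value estimates, and Kostrikov and Nachum [13] studied its validity. Consistency has since been proved for FQE with linear [10] and differentiable parametric [22] function classes, and for model-based resampling in tabular MDPs [18, 20]. Those results concern models of fixed dimension, which cannot interpolate a growing noisy sample from a continuous space.

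Known failures of the bootstrap include the sample maximum [4], nearest-neighbor statistics [2] and topological statistics [17]. The closest to our setting is that of Abadie and Imbens [1] on matching estimators. Their treated and control units play the roles of our initial states and transitions. Lin and Han [14] showed that consistency returns when the number of matches diverges. These failure results analyze a given statistic. Theorem 1 instead treats every statistic that ignores duplicates, at every atomless distribution. We know of no earlier result of this kind, nor of a coverage bound that is uniform over this class.

For high-dimensional regression, El Karoui and Purdom [8] and Clarté et al. [6] computed the error of the bootstrap variance under specific design assumptions. Saturating weights like $g_c$ appear in the equations of [6]. Byrd and Lipton [5] observed that sample weights lose their effect as networks fit their data. Nixon et al. [16] related the weak performance of bootstrapped deep ensembles to the number of distinct training points.

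Several ingredients of our proofs are classical. The link between bootstrap consistency and asymptotic independence is due to Beran [3]. Dembo, Kagan and Shepp [7] used the Hoeffding decomposition to compare nested samples. The last step of Corollary 1 is a standard superefficiency argument; compare [19].

## 5 Examples

The table below evaluates our limiting formulas for a fixed initial state. It is not based on simulation. The last row uses Theorem 4 with one state, $\varphi\equiv1$ and $c=0$, where the variance ratio is $\lambda(0)+\nu(0)/24\approx0.633$.

| Nominal coverage | 80% | 90% | 95% |
|---|---|---|---|
| Ceiling, Theorem 3(a) | 70.0% | 81.7% | 88.7% |
| Any asymptotically linear method, Theorem 3(b) | 67.2% | 79.0% | 86.5% |
| Interpolating FQE with $R_{\rm noise}=0.25\,\mathrm{sd}(r)$ | 69.2% | 80.9% | 88.1% |

Two artificial methods show the limits of Theorem 3. Take one state, a constant reward, and actions uniform on $[0,1]$. Let $\epsilon_l(a)\in\{\pm1\}$ encode the $l$-th binary digit of $a$. For a table with $m$ rows, put $W_l=m^{-1/2}\sum_i\epsilon_l(a_i)$. Both methods return the mean reward plus a perturbation. The claims below are verified in Appendix A.6.

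**The ceiling is nearly attained.** Use the perturbation $(2mN)^{-1/2}\sum_{l\le N}(W_l^2-1)$, where $N=\lceil\log(m+1)\rceil$. This method satisfies the hypothesis of Theorem 3(a). Its coverage is given by the formula there with $3-4/e$ replaced by
$$\frac{(2-\sqrt p)^2}{1/p-p}=1.52852\ldots$$

**Some condition on the tails is necessary.** Use the perturbation $m^{-1/2}\,\mathrm{sign}(W_1)|W_1|^k$, where $k\approx1.37$ solves $(2\sqrt p)^{1/k}=\sqrt p+\sqrt{1-p}$. The bootstrap is inconsistent by Theorem 1. Nevertheless, the coverage tends to $1-\alpha$ for every $\alpha$.

## 6 Conclusion

We have shown that the bootstrap guarantee for the direct method does not extend to count-blind models in continuous spaces. The resulting under-coverage persists with unlimited on-policy data. In the model of Section 3.1, it is removed by weight decay with $1/n\ll\kappa\ll n^{-1/2}$, or by enough reward noise. Classical half-sampling [21] is another option for asymptotically linear methods. It corresponds to $p=1/2$, where our obstruction vanishes.

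Our results have two limitations. Theorem 3 concerns the interval of Algorithm 1, and other intervals built from the same resamples may behave differently. Also, networks trained by stochastic gradient descent need not be exactly count-blind, and we have quantified partial sensitivity to counts for only one model.

## Broader Impact

Overconfident intervals can lead to the deployment of unsafe policies. Our results identify a source of overconfidence that more data does not remove. Practitioners who bootstrap high-capacity models should check that the fitted model responds to the multiplicity of a training example.

## A Proofs

### A.1 Preliminaries

Let $M(n)$ be the number of distinct indices in a resample of $\mathcal D_n$. Under Assumption 2 the original pairs are almost surely distinct. So, given $M(n)=m$, the table of the resample is a uniformly random $m$-subset of the transitions. Its model error then has the law $L_m$ of $B_m$.

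We write $d_K$ for Kolmogorov distance and use three standard facts.

**(F1) Occupancy** [12, Chapter I]. Let $\sigma^2=e^{-1}-2e^{-2}$. The total variation distance between $M(n)$ and $\lfloor\mathcal N(pn,\sigma^2n)\rfloor$ tends to zero. This is the local limit theorem for empty cells combined with Scheffé's lemma.

**(F2) Gaussian smoothing** [15]. Let $Pg(z)=\mathbb E\,g(\sqrt p\,z+\sqrt{1-p}\,\zeta)$, with $\zeta$ standard normal. Then $P$ multiplies the $l$-th Hermite polynomial by $p^{l/2}$. Also $\|Pg\|_2\le\|g\|_{1+p}$ under the standard normal law.

**(F3) Hoeffding decomposition** [11]. A square-integrable symmetric function of an i.i.d. sample $S$ of size $m$ can be written as
$$\sum_{j=0}^m\binom mj^{-1/2}\sum_{T\subseteq S,\,|T|=j}g_j(T),$$
where $g_j$ is symmetric and integrates to zero in each argument. Terms indexed by different sets are orthogonal. Applied coordinatewise, this also holds for functions with values in a separable Hilbert space.

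Let $\psi(x)=1-e^{-x^2}$. Let $\mathcal H$ be the space of square-integrable complex functions of $\xi\sim\mathcal N(0,2)$, so that $\mathbb E_\xi e^{i\xi x}=e^{-x^2}$.

**Lemma 1.** Let $Y,Y'$ be i.i.d. with characteristic function $\phi$. Put
$$h=\mathbb E\psi(Y)=\mathbb E_\xi[1-\mathrm{Re}\,\phi],\qquad H=\mathbb E\psi(Y+Y')=\mathbb E_\xi[1-\mathrm{Re}(\phi^2)].$$
Then
$$\|1-\mathrm{Re}\,\phi\|_{\mathcal H}\le\sqrt3\,h,\qquad 2h-3h^2\le H\le4h,\qquad h\le6H .$$
Moreover, the characteristic functions of any two laws satisfy $\|\phi_1-\phi_2\|_{\mathcal H}^2\le4d_K$.

*Proof.* With $y=e^{-x^2}$,
$$\mathbb E_\xi(1-\cos\xi x)^2=\tfrac12(1-y)^2(y^2+2y+3)\le3\psi(x)^2.$$
Minkowski's inequality gives the first bound.

With $v=1-\mathrm{Re}\,\phi$ we have $1-\mathrm{Re}(\phi^2)\ge2v-v^2$, so $H\ge2h-3h^2$. Since $2\psi(x)=\|1-e^{i\xi x}\|_{\mathcal H}^2$, the triangle inequality gives $\psi(x+x')\le2\psi(x)+2\psi(x')$. Hence $H\le4h$.

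If $x$ and $x'$ have the same sign, then $\psi(x+x')\ge\psi(x)\psi(x')$. Splitting $h$ according to the sign of $Y$ gives $H\ge h^2/2$. This proves $h\le6H$ when $h\ge1/3$. Otherwise $H\ge2h-3h^2\ge h$.

Finally, let $\mu$ be the difference of the two laws. Then $\|\phi_1-\phi_2\|^2_{\mathcal H}=\iint e^{-(x-x')^2}d\mu(x)\,d\mu(x')$. Integration by parts bounds the inner integral by $2d_K$, and $|\mu|$ has mass at most 2. ∎

### A.2 Proof of Theorem 1

If $\Pr[B_n=0]\to1$, then $\hat\rho_n=\hat\rho_n^*=\rho$ with probability tending to one, and the bootstrap is consistent. For the converse, assume $\Delta_n\to0$.

**Step 1: two rounds of resampling.** Let $Z_0,Z_1,Z_2$ be the stationary Gaussian Markov chain with kernel $P$. Put $\varsigma^2=\sigma^2/(p(1-p))$ and
$$M_k=\max\big\{1,\ \lfloor p^kn+\varsigma\sqrt{p^kn}\,Z_k\rfloor\big\}.$$
Let $S_0$ consist of $M_0$ i.i.d. transitions, and let $S_{k+1}$ be a uniformly random $M_{k+1}$-subset of $S_k$. If $M_{k+1}>M_k$, which has probability $o(1)$, let $S_{k+1}$ be a fresh sample instead.

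Let $B^k$ be the model error on $S_k$, computed with a fresh seed. Let $\mathcal F_k$ be generated by $Z_k$, $S_k$ and that seed. These triples form a Markov chain. Given $(Z_0,Z_1,Z_2)$, the error $B^k$ has law $L_{M_k}$.

Suppose $Z_k$ lies in a bounded set. Given $\mathcal F_k$, the size $M_{k+1}$ is a rounded normal variable with mean $pM_k+O(1)$ and variance $\sigma^2M_k(1+o(1))$, up to a negligible truncation. By (F1), $S_{k+1}$ is then within $o(1)$ in total variation of the table of a bootstrap resample of $S_k$. Therefore
$$\eta_n:=\max_{k=0,1}\mathbb E\,d_K\big(\mathrm{Law}(B^{k+1}-B^k\mid\mathcal F_k),\ L_{M_k}\big)\le\max_{k=0,1}\mathbb E\Delta_{M_k}+o(1)\to0.\tag{1}$$

For a random element $G$ of $\mathcal H$, write $\|G\|^2=\mathbb E\|G\|_{\mathcal H}^2$.

**Step 2: an inequality for all statistics.**

**Lemma 2.** There is a sequence $\eta_n'\to0$ such that every $\mathcal F_2$-measurable $G$ with $\|G\|_{\mathcal H}\le2$ satisfies
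$$\|\mathbb E[G|\mathcal F_0]\|^2-(p+p^2)\|\mathbb E[G|\mathcal F_1]\|^2+p^3\|G\|^2\ge-\eta_n'.$$

*Proof.* Averaging $G$ over the seed preserves the first two terms and cannot increase the third. So assume $G=G(Z_2,S_2)$. For each $z$, apply (F3) to $G(z,\cdot)$ to get kernels $g_j(z)$. Set them to zero when $j$ exceeds the sample size. Then $\sum_j\|g_j(z)\|^2\le4$.

For $t\in\{1,2\}$, run the chain twice, independently, from level $2-t$. Call the outcomes $(Z,S)$ and $(Z',S')$. Then
$$\|\mathbb E[G|\mathcal F_{2-t}]\|^2=\mathbb E\langle G(Z,S),G(Z',S')\rangle .$$
The pair $(Z,Z')$ is standard Gaussian with correlation $p^t$. The overlap $O=|S\cap S'|$ satisfies $O/\sqrt{|S||S'|}\to p^t$ in probability.

Given $Z,Z'$ and $O$, the transitions in $S\cup S'$ are i.i.d. By orthogonality, the last expectation equals
$$\mathbb E\sum_j\omega_j\langle g_j(Z),g_j(Z')\rangle,\qquad\omega_j=\binom Oj\Big/\sqrt{\binom{|S|}j\binom{|S'|}j},$$
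where $\omega_j=0$ for $j>O$. For fixed $j$ we have $\omega_j\to p^{tj}$ in probability, and always $0\le\omega_j\le(O/\sqrt{|S||S'|})^j$. Hence $\mathbb E\sup_j|\omega_j-p^{tj}|\to0$.

Let $g_{jl}$ be the coefficients of $g_j(z)$ in the orthonormal Hermite basis. By (F2), uniformly in $G$,
$$\|\mathbb E[G|\mathcal F_{2-t}]\|^2=\sum_{j,l}p^{t(j+l)}\|g_{jl}\|^2+o(1).$$
For $t=0$ this holds exactly. So, up to $o(1)$, the expression in the lemma is
$$\sum_{j,l}(p^{j+l}-p)(p^{j+l}-p^2)\|g_{jl}\|^2 .$$
Every term is nonnegative because $j+l$ is an integer. ∎

**Step 3: the error is asymptotically constant.** Let $\tilde B^0$ be an independent copy of $B^0$, with its own $Z_0$. We claim that $\Pr[B^0=\tilde B^0]\to1$.

Suppose instead that $\Pr[B^0\ne\tilde B^0]$ stays bounded away from zero along a subsequence. Choose $\varepsilon=\varepsilon_n\to0$ so slowly that $\sqrt{\eta_n}+\eta_n'=o(\varepsilon)$. By continuity, for large $n$ in the subsequence there is a scale $\ell>0$ with
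$$\mathbb E\,\psi\big((B^0-\tilde B^0)/\ell\big)=\varepsilon.\tag{2}$$
By averaging, there is also a number $b$ with $\mathbb E\psi((B^0-b)/\ell)\le\varepsilon$. Define
$$Y_k=\frac{B^k-2^kb}{\ell},\qquad f_k=e^{i\xi Y_k},\qquad\phi_k=\mathbb E[f_k|Z_k],\qquad\tilde f_k=f_k-\phi_k .$$
Let $h_k$ and $H_k$ be the quantities of Lemma 1 for the law of $Y_k$ given $Z_k$. We regard $\phi_k,h_k,H_k$ as functions of a standard normal variable. Remainders in identities between random elements are measured in $L^2$ norm.

We have $Y_{k+1}-Y_k=(B^{k+1}-B^k-2^kb)/\ell$, and $d_K$ is invariant under affine maps. So (1) and Lemma 1 give the first identity below, for $k=0,1$. Conditioning it on $Z_k$ gives the second:
$$\mathbb E[f_{k+1}|\mathcal F_k]=f_k\phi_k+o(\varepsilon),\qquad P\phi_{k+1}=\phi_k^2+o(\varepsilon).\tag{3}$$

In particular $Ph_{k+1}=H_k+o(\varepsilon)$. Since $\mathbb Eh_0\le\varepsilon$ and $H_k\le4h_k$, we get $\mathbb Eh_k=O(\varepsilon)$ for $k\le2$. Now use $h_k\le6H_k$, (F2) and $0\le h_{k+1}\le1$. For $k=0,1$,
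$$\|h_k\|_2\le6\|Ph_{k+1}\|_2+o(\varepsilon)\le6(\mathbb Eh_{k+1})^{1/(1+p)}+o(\varepsilon)=o(\sqrt\varepsilon).$$
The functions $|1-\phi_k|^2$ and $1-|\phi_k|^2$ are nonnegative and sum to $2(1-\mathrm{Re}\,\phi_k)$. Lemma 1 therefore gives
$$\big\||1-\phi_k|^2\big\|+\big\|1-|\phi_k|^2\big\|=o(\sqrt\varepsilon),\qquad k=0,1.\tag{4}$$

Define $N_k=\|\tilde f_k\|^2=1-\|\phi_k\|^2$ and $D_k=D(\phi_k)$, where
$$D(g)=\|g\|^2-\|Pg\|^2=\sum_l(1-p^l)\|g_l\|^2$$
and the $g_l$ are Hermite coefficients. Thus $\sqrt D$ is a seminorm that vanishes on constants, and
$$D(Pg)\le D(g),\qquad(1-p)\|g-\mathbb Eg\|^2\le D(g)\le\|g-\mathbb Eg\|^2.$$
Both $N_k$ and $D_k$ are at most $\|f_k-1\|^2=2\mathbb Eh_k=O(\varepsilon)$. We now derive three relations for $k=0,1$.

First, (3) gives $\mathbb E[\tilde f_{k+1}|\mathcal F_k]=\phi_k\tilde f_k+o(\varepsilon)$. By (4) and Cauchy–Schwarz,
$$\|(1-\phi_k)\tilde f_k\|^2=\mathbb E\,\mathbb E_\xi\big[|1-\phi_k|^2(1-|\phi_k|^2)\big]=o(\varepsilon).$$
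Hence
$$\mathbb E[\tilde f_{k+1}|\mathcal F_k]=\tilde f_k+o(\sqrt\varepsilon).\tag{5}$$

Second, (3) gives $N_{k+1}=1-\|\phi_k^2\|^2-D_{k+1}+o(\varepsilon)$. Since $1-|\phi|^4=2(1-|\phi|^2)-(1-|\phi|^2)^2$, (4) yields
$$N_{k+1}=2N_k-D_{k+1}+o(\varepsilon).\tag{6}$$

Third, $\phi^2=2\phi-1+(1-\phi)^2$, so $P\phi_{k+1}=2\phi_k-1+o(\sqrt\varepsilon)$. Applying $D$ gives
$$4D_k\le D_{k+1}+o(\varepsilon).\tag{7}$$

Apply Lemma 2 to $G=\tilde f_2$. By (5) and the Markov property,
$$N_0-(p+p^2)N_1+p^3N_2\ge-o(\varepsilon).$$
By (6) and (7), $N_1=2N_0-D_1+o(\varepsilon)$ and $N_2\le4N_0-6D_1+o(\varepsilon)$. Substituting and factoring,
$$(1-2p)\big[(1-2p^2)N_0+p(1+3p)D_1\big]\ge-o(\varepsilon).$$
Because $p^2<1/2<p$, both $N_0$ and $D_1$ are $o(\varepsilon)$. By (7), so is $D_0$. But (2) says that
$$\varepsilon=1-\|\mathbb Ef_0\|^2=N_0+\|\phi_0-\mathbb E\phi_0\|^2\le N_0+\frac{D_0}{1-p}=o(\varepsilon).$$
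This contradiction proves the claim.

**Step 4: the constant is zero.** By Step 3, $B^0$ has an atom $b_n$ whose mass tends to one. The laws of $M_0$ for base sizes $n$ and $n+1$ are $o(1)$ apart in total variation. Hence $b_n$ equals a fixed $b_*$ for all large $n$.

Let $n'=\lfloor pn\rfloor$. By (F1), $M(n)$ is within $o(1)$ in total variation of $\lfloor\mathcal N(n',(1-p)\varsigma^2n')\rfloor$. The probabilities of this law are at most $(1-p)^{-1/2}$ times those of $\lfloor\mathcal N(n',\varsigma^2n')\rfloor$. Step 3 with base size $n'$ therefore gives $\Pr[\hat\rho_n^*-\rho=b_*]\to1$.

So the conditional law of $\hat\rho_n^*-\hat\rho_n$ puts mass $1-o_p(1)$ at the point $b_*-B_n$. By consistency, so does $L_n$. Thus $L_n$ has an atom of mass tending to one, and with probability tending to one it equals both $B_n$ and $b_*-B_n$. Hence $\Pr[B_m=b_*/2]\to1$ as $m\to\infty$.

Taking $m=M(n)$ shows that $b_*=b_*/2$. So $b_*=0$, and $\Pr[B_n=0]\to1$. ∎

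### A.3 Proofs of Theorem 2 and Corollary 1

*Theorem 2.* Let $\tau^2$ be the limit of $(1-\gamma)^2\mathrm{Var}_{\mu_0}(\hat V)$. Let $K_j$ be the multiplicity of tuple $j$ in the resample, and let $V^*,B^*$ be the resampled fit and its model error. Then
$$\hat\rho_n^*-\rho=B^*+\frac{1-\gamma}n\sum_jK_j\big(V^*(s_0^{(j)})-\mathbb E_{\mu_0}V^*\big).$$
The analogous identity holds for $\hat\rho_n$ with all $K_j=1$.

Condition on the transitions, seeds and multiplicities. The initial states remain i.i.d. Also $n^{-1}\sum K_j^2\to2$ and $n^{-3/2}\sum K_j^3\to0$ in probability. By Lyapunov's theorem, the conditional law of $\sqrt n$ times the last term converges in probability to $\mathcal N(0,2\tau^2)$, in the bounded Lipschitz metric. For $\hat\rho_n$ the limit is $\mathcal N(0,\tau^2)$.

By consistency, $\hat\rho_n^*-\rho$ is within Kolmogorov distance $\Delta_n$ of a sum of two independent copies of $\hat\rho_n-\rho$. For $\Lambda^2\ge1+8\tau^2$, multiply both variables by $\sqrt n$ and test them against
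$$g(x)=(1-4\tau^2/\Lambda^2)^{-1/2}\exp\big(-x^2/(\Lambda^2-4\tau^2)\big).$$
These functions have uniformly bounded variation and Lipschitz constants. They satisfy $\mathbb E\,g(x+\mathcal N(0,2\tau^2))=e^{-x^2/\Lambda^2}$.

Let $h_n,H_n$ be the quantities of Lemma 1 for $Y=\sqrt nB_n/\Lambda$. We obtain $H_n=\mathbb E\psi(\sqrt nB^*/\Lambda)+o(1)$. Now $\psi(ax)\le a^2\psi(x)$ for $a\ge1$, and $0.6n\le M(n)<n$ with probability tending to one. Therefore
$$H_n\le\tfrac53\max_{0.6n\le m<n}h_m+e_n,$$
where $e_n\to0$ does not depend on $\Lambda$. By Lemma 1, $H_n\le0.01$ implies $h_n\le0.06$, and hence $H_n\ge1.82\,h_n$.

Choose $n_0\ge3$ with $e_n\le0.0005$ for $n\ge n_0$. Then choose $\Lambda$ so that $h_m\le0.005$ for $m<n_0$. By induction, $H_n\le0.009$ and $h_n\le0.005$ for all $n\ge n_0$. Taking upper limits gives $1.82\limsup h_n\le\frac53\limsup h_n$. So $h_n\to0$, as required. ∎

*Corollary 1.* The value at $\vartheta$ is $\rho_0+\vartheta$, where $\rho_0$ is the value at $\vartheta=0$. So $B_n$ is the error of the statistic $(1-\gamma)\mathbb E_{\mu_0}\hat V-\rho_0$ as an estimator of $\vartheta$. Every $\vartheta$ at which the bootstrap is consistent lies in some set
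$$\Theta_N=\{\vartheta:\ {\Pr}_\vartheta[|B_n|>1/(12\sqrt n)]\le1/4\ \text{ for all }n\ge N\}.$$

Suppose two points of $\Theta_N$ are at a distance $d>0$ so small that $n=\lfloor1/(16d^2)\rfloor\ge N$. Then $1/(12\sqrt n)<d/2$, so the two laws of $\mathcal D_n$ are at least $1/2$ apart in total variation. Their Kullback–Leibler divergence is at most $\frac{16}3nd^2\le\frac13$. Pinsker's inequality then bounds the distance by $1/\sqrt6<1/2$, a contradiction. Each $\Theta_N$ is therefore finite. ∎

### A.4 Proof of Theorem 3

The interval covers $\rho$ exactly when $2X_n$ lies between the conditional $\alpha/2$ and $1-\alpha/2$ quantiles of $Y_{n,1}$. So coverage implies
$${\Pr}^*[Y_{n,1}\le2X_n]\ge\alpha/2\quad\text{and}\quad{\Pr}^*[Y_{n,1}\ge2X_n]\ge\alpha/2.\tag{8}$$
Conversely, strict inequalities in (8) imply coverage. These remarks and the next lemma hold for any estimator.

**Lemma 3.** Suppose that the finite-dimensional laws of $(X_n,Y_{n,1},Y_{n,2},\dots)$ converge to those of $(X,Y_1,Y_2,\dots)$, with $\Pr[Y_1=2X]=0$. Suppose that the $Y_k$ are i.i.d. given a $\sigma$-field $\mathcal G$ that determines $X$. If $U=\Pr[Y_1\le2X\mid\mathcal G]$ has no atom in $(0,1)$, then the coverage tends to $\Pr[\alpha/2\le U\le1-\alpha/2]$.

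*Proof.* The $J$-th moment of $\Pr^*[Y_{n,1}\le2X_n]$ is $\Pr[\max_{k\le J}Y_{n,k}\le2X_n]$, which tends to $\mathbb EU^J$. So this bounded variable converges in law to $U$. Ties have vanishing probability, and (8) and its converse give the result. ∎

If the limit is Gaussian, let $\bar Y$ be the $L^2$ limit of the averages of the $Y_k$. By exchangeability, the $Y_k-\bar Y$ are i.i.d. $\mathcal N(0,u)$ and independent of $(X,\bar Y)$, where
$$\mathrm{Var}\,\bar Y=\mathrm{Cov}(Y_1,Y_2),\qquad\mathrm{Cov}(X,\bar Y)=\mathrm{Cov}(X,Y_1),\qquad u=\mathrm{Var}\,Y_1-\mathrm{Var}\,\bar Y .$$
Whenever $\mathrm{Var}(2X-\bar Y)>0$, Lemma 3 gives
$$\Pr[\rho\in C_\alpha]\to\Pr\big[\,|2X-\bar Y|\le z_\alpha\sqrt u\,\big].\tag{9}$$

*Part (a).* Normalize so that $\mathrm{Var}\,X=1$, and let $t$ be the standard deviation of $\bar Y$. Since $M(n)/n\to p$, the variable $Y_1$ has the law of $p^{-\beta}X$. Hence $0\le u\le1/p-t^2$. Also $\mathrm{Var}(2X-\bar Y)\ge(2-t)^2>0$. The identity
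$$(2-t)^2-(4p-1)(1/p-t^2)=(2pt-1)^2/p$$
shows that $\mathrm{Var}(2X-\bar Y)\ge(4p-1)u$. A nonzero mean can only reduce the probability in (9). Since $4p-1=3-4/e$, the bound follows.

*Part (b).* Take $\beta=1/2$ and normalize the variance to one. Given the resampled index sets, the central limit theorem gives a centered Gaussian limit. Two resamples share $(p^2+o_p(1))n$ indices. Thus $\mathrm{Cov}(X,Y_1)=\mathrm{Cov}(Y_1,Y_2)=1$ and $\mathrm{Var}\,Y_1=1/p$. So $\bar Y=X$ and $u=1/p-1=1/(e-1)$. Now apply (9).

*Part (c).* Suppose that $\limsup_n\Pr[\rho\notin C_\alpha]\le\alpha^{2/3}$ for all $\alpha\le\alpha_0$, where $0<\alpha_0<1$. If the interval covers and $|X_n|>t$, then (8) gives $\Pr^*[|Y_{n,1}|>2t]\ge\alpha/2$.

Given $M(n)=m$, the variable $Y_{n,1}$ has the law of $(n/m)^\beta X_m$. Since $2p^\beta\ge2\sqrt p>1.585$, we obtain
$$\Gamma(1.585\,t)\ge\limsup_n\Pr[|Y_{n,1}|>2t]\ge\tfrac\alpha2\big(\Gamma(t)-\alpha^{2/3}\big).$$
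Taking $\alpha=\alpha_0(\Gamma(t)/2)^{3/2}$ gives $\Gamma(1.585\,t)\ge c_3\Gamma(t)^{5/2}$ for a constant $c_3>0$.

Start from a $t_0>0$ with $\Gamma(t_0)>0$. Iteration yields $-\log\Gamma(1.585^kt_0)=O(2.5^k)$. The tail assumption forces growth of order at least $1.585^{2k}\ge2.51^k$, a contradiction. ∎

### A.5 Proofs of Theorem 4 and Corollary 2

*Theorem 4.* Since $\pi(s)$ is atomless, $\chi$ enters neither the Bellman targets nor $\hat V$. Let $K_j$ be the multiplicity of tuple $j$. Let $e_j$ be the mean of its $K_j$ reward perturbations, with $e_j=0$ if $K_j=0$. Given the multiplicities, the $e_j$ are independent and centered, with variance $\frac23R_{\rm noise}^2/K_j$ when $K_j\ge1$.

Minimizing over $\chi$ leaves $\kappa$ times
$$\|\theta\|^2+\sum_{j:K_j\ge1}\frac{K_j}{K_j+n\kappa}\,(\bar y_j-\varphi_j^\top\theta)^2 ,$$
where $\bar y_j$ is the mean target at pair $j$. For $\kappa=0$, the same expression is the squared norm of the interpolant.

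Write $g_j=g_{n\kappa}(K_j)$ and $\kappa'=\kappa+1/n=o(n^{-1/2})$. The fixed point solves
$$\Big[\frac1n\sum_jg_j\varphi_j\big(\varphi_j-\gamma\bar\varphi(s_j')\big)^\top+\kappa'I\Big](\theta-\theta_*)=\frac1n\sum_jg_j\varphi_j(\delta_j+e_j)-\kappa'\theta_* .$$

The multiplicities are independent of the data. For independent resamples, averages over $j$ of polynomially bounded functions of the multiplicities converge in probability to their expectations under independent Poisson(1) variables. Also $0\le g_{n\kappa}(k)\le k$, and $g_{n\kappa}\to g_c$ pointwise. So the bracket tends to $\bar gA$, where $\bar g=\mathbb Eg_c(K)$.

The right side is $O_p(n^{-1/2})$, because $\mathbb E[\delta\mid s,a]=0$. With $v_j=(1-\gamma)V^\pi(s_0^{(j)})-\rho$, it follows that
$$\hat\rho_n^*-\rho=\frac1n\sum_j\Big[K_jv_j+\frac{g_j}{\bar g}\,w_j(\delta_j+e_j)\Big]+o_p(n^{-1/2}).$$
The same argument with $K_j=g_j=1$ and $e_j=0$ gives
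$$\hat\rho_n-\rho=\frac1n\sum_j(v_j+w_j\delta_j)+o_p(n^{-1/2}).$$

Given the multiplicities, these are sums of independent centered terms. Lyapunov's theorem gives a joint centered Gaussian limit with
$$\mathrm{Var}\,X=\mathrm{Cov}(X,Y_1)=\mathrm{Cov}(Y_1,Y_2)=\sigma_0^2+\sigma_1^2,$$
$$\mathrm{Var}\,Y_1=2\sigma_0^2+(1+\lambda(c))\sigma_1^2+\tfrac23\nu(c)R_{\rm noise}^2\mathbb E[w^2].$$
Thus $\bar Y=X$, and (9) gives the stated coverage.

The values of $\lambda(0)$ and $\lambda(\infty)$ are immediate. For finite $c$, the ratio $g_c(k)/k$ is strictly decreasing on $k\ge1$. The function $f_-(k)=g_c(k)/\bar g-k$ has Poisson mean zero and vanishes at 0. So for some $k_0$ it is positive on $1\le k\le k_0$ and nonpositive afterwards. The function $f_+(k)=g_c(k)/\bar g+k$ is strictly increasing. Hence
$$\lambda(c)-1=\mathbb E[f_-(K)f_+(K)]=\mathbb E\big[f_-(K)\big(f_+(K)-f_+(k_0)\big)\big]<0 .\qquad∎$$

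*Corollary 2.* The limiting coverage is at least $1-\alpha$ exactly when $R_{\rm noise}^2\ge c_*^2\sigma_1^2/\mathbb E[w^2]$. Since $r$ and $s'$ are conditionally independent,
$$\mathrm{Var}(\delta\mid s,a)\le R_{\max}^2\big(1+\gamma^2/(1-\gamma)^2\big).$$
This proves sufficiency.

For necessity, let the start state give a uniformly random reward $\pm R_{\max}$. Let it move with equal probability to two absorbing states with rewards $R_{\max}$ and $-R_{\max}$. Actions are uniform on $[0,1]$ and have no effect. The features are the three state indicators.

The variance bound is attained at the start state, and $\delta=0$ elsewhere. Here $w$ is the ratio of discounted occupancy to data probability. Give the start state data probability $d$ and split the rest equally. The start state contributes $(1-\gamma)^2/d$ to $\mathbb E[w^2]$, and the other states contribute $O(1)$. As $d\to0$, the ratio $\sigma_1^2/\mathbb E[w^2]$ therefore tends to the bound. ∎

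### A.6 Details for Section 5

*First example.* Given the resampled index sets, the terms $W_l^2-1$ are independent across $l$ and have bounded fourth moments. With probability tending to one, the values of $N$ for the sample and its resamples differ by $O(1)$. Lyapunov's theorem gives a joint centered Gaussian limit with $\beta=1/2$.

For tables of sizes $m,m'$ with $O$ common rows, the two values of $W_l^2$ have covariance $2O(O-1)/(mm')$. Hence
$$\mathrm{Var}\,X=1,\qquad\mathrm{Cov}(X,Y_1)=\sqrt p,\qquad\mathrm{Cov}(Y_1,Y_2)=p,\qquad\mathrm{Var}\,Y_1=1/p .$$
So $\bar Y=\sqrt p\,X$ and $u=1/p-p$, and (9) gives the stated constant.

*Second example.* The values of $W_1$ on the sample and its resamples converge jointly to $Z$ and $\sqrt p\,Z+\sqrt{1-p}\,\zeta_j$, where $Z,\zeta_1,\zeta_2,\dots$ are independent standard normals. In the limit, $Y_j\le2X$ holds exactly when
$$\sqrt p\,Z+\sqrt{1-p}\,\zeta_j\le(2\sqrt p)^{1/k}Z.$$
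By the choice of $k$, this means $\zeta_j\le Z$. So $U=\Phi(Z)$ is uniform, and Lemma 3 gives coverage $1-\alpha$. ∎
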